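\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
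\newtheorem{defn}{Definition}

\begin{document}
\title{Majorized MACE with General Surrogates:\\ A Necessary and Sufficient Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Majorized multi-agent consensus equilibrium (MACE) replaces each expensive proximal map in a plug-and-play algorithm by one majorization-minimization step. Allen, Rabb, Buzzard, and Bouman proved that it converges when the strong convexity constant $p$ of the surrogates is at least the Lipschitz constant $L$ of the gradient of their error. However, this hypothesis fails for standard surrogates whose curvature changes from one iteration to the next.

In this paper, we remove the hypothesis and determine exactly what its removal costs. If the relaxation parameters $\rho_k$ are nonincreasing, not summable, and $O(k^{-1/3})$, then the iterates converge to an exact MACE solution for all majorizing surrogates with quadratically bounded error, convex or not. Conversely, for every $p<L$ and every nonincreasing schedule that is not $O(k^{-1/3})$, there is a solvable convex problem in $\R^3$ on which the iterates can be unbounded. Thus convergence is guaranteed if and only if $p\ge L$ or $\rho_k=O(k^{-1/3})$. We also allow firmly nonexpansive denoisers that are not proximal maps, and we obtain last-iterate residual rates in both regimes.
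\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{lug-and-play} methods reconstruct an image by combining a model of the sensor with a denoiser~\cite{pnp}. Multi-agent consensus equilibrium (MACE) describes the result as a balance among several agents and computes it by a Mann iteration~\cite{mace}. The agents that fit the data are usually proximal maps, and evaluating them can be as hard as the reconstruction problem itself.

A common remedy is to replace each data term by a surrogate that lies above it and touches it at the current estimate. In their work on coherent lidar, Allen et al.~\cite{clamp} formalized this method as Majorized-MACE. Their Theorem~1 states that the iterates converge to an exact MACE solution if all agents are proximal maps of finite convex functions, the surrogates are $p$-strongly convex, the surrogate errors have $L$-Lipschitz gradients, and $p\ge L$. The proof is written for relaxation parameter $1/2$. It builds on Lu et al.~\cite{lu}, who obtained an ergodic rate for the alternating direction method of multipliers (ADMM) under a matrix form of $p\ge L$.

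The condition $p\ge L$ is restrictive. For example, it excludes the half-quadratic surrogate of $\sqrt{1+x^2}$ (see Section~\ref{sec:examples}). Ordinary majorization-minimization needs no such condition to reach the optimal value~\cite{mairal}, so it is natural to ask whether MACE needs it.

Other results on surrogates in splitting methods restrict either the surrogate or the problem. The majorized ADMM of Li et al.~\cite{lst} uses quadratic majorizers with fixed curvature, as does its recent Halpern acceleration, which has an $O(1/k)$ residual bound~\cite{zlz}. Variable metric methods let the curvature change, but ask that the changes be summable~\cite{gam,lmn}. Hong et al.~\cite{bsumm} combine general smooth, strongly convex upper bounds with small or diminishing dual steps. They assume compact polyhedral constraints and an error bound, and they conclude that limit points are optimal. Hien et al.~\cite{hien} treat general surrogates in nonconvex ADMM; their convergence theorem needs a smooth block, a large penalty, bounded iterates, and the Kurdyka--{\L}ojasiewicz property. Douglas--Rachford splitting with a fixed inner budget is analyzed in~\cite{maharramov} for a smooth, strongly convex term.

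A surrogate step can also be viewed as a proximal step with a relative error. The proximal point method converges when the relative tolerances are summable~\cite{rockafellar} or square summable~\cite{hanhe}. A fixed tolerance can cause divergence unless a correction step is added~\cite{solodov}.

In this paper, we characterize the convergence of Majorized-MACE for all $p$, $L$, and nonincreasing relaxation parameters $\rho_k$. The algorithm keeps one surrogate step per agent and iteration, with no inner loop, error test, or correction. Our contributions are:
\begin{itemize}
\item Convergence of the whole sequence for all surrogates with quadratically bounded error when $\rho_k=O(k^{-1/3})$, with no smoothness, compactness, or error bound assumption;
\item A matching converse for every $p<L$ and every other schedule, including every constant one;
\item For $p\ge L$, an extension of~\cite[Theorem~1]{clamp} to all schedules, hard constraints, and non-proximal denoisers, with a last-iterate rate for constant relaxation;
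\item A stability theorem showing that Mann iterations in finite dimension tolerate relative errors of order $k^{-1/2}$, which are not square summable.
\end{itemize}

The idea of compensating for a loose surrogate by shorter outer steps appears in~\cite{bsumm}. The new content here is the exact condition on those steps and its validity for general convex problems.

\section{Background}\label{sec:background}
\noindent This section fixes the notation for MACE and its majorized form.

\subsection{MACE Formulation}
Let $F_1,\dots,F_N:\R^n\to\R^n$ be the agents, and let $\upsilon_1,\dots,\upsilon_N$ be positive weights that sum to one. For stacked vectors $\bw=[w_1,\dots,w_N]$, we always use the inner product $\langle\bx,\by\rangle=\sum_i\upsilon_i\langle x_i,y_i\rangle$ and its norm. Set
\[
\bF\bw=[F_1(w_1),\dots,F_N(w_N)],\qquad
\overline{\bw}=\sum_i\upsilon_iw_i,\qquad
\bG\bw=[\overline{\bw},\dots,\overline{\bw}].
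\]
A \emph{MACE solution} is a vector $\bw^*$ with $\bF\bw^*=\bG\bw^*$, and $\overline{\bw}^*$ is the reconstructed image.

Since $\bG$ is an orthogonal projection, $\bR=2\bG-\bI$ is a linear isometry. Let $\bT=\bR(2\bF-\bI)$ and $\bS=\bI-\bT$. Then $\bS\bw=2\bR(\bG\bw-\bF\bw)$, so
\begin{equation}\label{eq:residual}
\|\bS\bw\|=2\|\bF\bw-\bG\bw\|,
\end{equation}
and the MACE solutions are the fixed points of $\bT$.

We assume throughout that each agent is firmly nonexpansive, meaning that $\|F_i(x)-F_i(y)\|^2\le\langle F_i(x)-F_i(y),x-y\rangle$. This is equivalent to nonexpansiveness of $\bT$, which is the usual hypothesis for exact MACE~\cite{mace}. Proximal maps of convex functions have this property. We also use two standard facts about a nonexpansive map $T$ on a Euclidean space~\cite[Ch.~4]{bc}: its fixed points form a convex set, and $S=I-T$ satisfies
\begin{equation}\label{eq:coco}
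\langle Sx-Sy,x-y\rangle\ge\tfrac12\|Sx-Sy\|^2 .
\end{equation}

\subsection{Majorized Iteration}
Let $\cM\subseteq\{1,\dots,N\}$ index the agents to be majorized, and fix $\sigma>0$. For $i\in\cM$, we assume that
\[
F_i(w)=\argmin_r\Big\{f_i(r)+\frac1{2\sigma^2}\|r-w\|^2\Big\},
\]
where $f_i:\R^n\to(-\infty,\infty]$ is proper, lower semicontinuous, and convex. The remaining agents, such as denoisers, are evaluated exactly and need not be proximal maps.

Start from any $\bw^{(0)}$ and $\br^{(0)}$ with $r_i^{(0)}\in\dom f_i$ for $i\in\cM$. At iteration $k$, Majorized-MACE selects a surrogate $\hat f_i^{(k)}$ of $f_i$ at $r_i^{(k)}$ and computes
\begin{equation}\label{eq:iteration}
\begin{aligned}
r_i^{(k+1)}&\in\argmin_r\Big\{\hat f_i^{(k)}(r)+\frac1{2\sigma^2}\|r-w_i^{(k)}\|^2\Big\},&& i\in\cM,\\
r_i^{(k+1)}&=F_i(w_i^{(k)}),&& i\notin\cM,\\
\bw^{(k+1)}&=(1-\rho_k)\bw^{(k)}+\rho_k\bR\big(2\br^{(k+1)}-\bw^{(k)}\big).
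\end{aligned}
\end{equation}
When $\rho_k$ is constant and all agents are majorized, this is the algorithm of~\cite{clamp}.

We call $(\rho_k)$ a \emph{schedule} if it is nonincreasing, takes values in $(0,1)$, and satisfies
\[
t_k\triangleq1+\sum_{j<k}\rho_j\to\infty .
\]
For any schedule,
\begin{equation}\label{eq:equiv}
\rho_k=O(k^{-1/3})\quad\Longleftrightarrow\quad\sup_k\rho_k^2t_k<\infty .
\end{equation}
Indeed, the left side gives $t_k=O(k^{2/3})$, and the converse follows from $t_k\ge k\rho_k$.

\section{Majorized MACE Theory for General Surrogates}\label{sec:theory}
\noindent We work with two classes of surrogates. The larger one keeps only the majorization and proximity conditions of~\cite{lu}. The smaller one is the class of~\cite{mairal,clamp}, with no relation imposed between $p$ and $L$.

\begin{defn}[Surrogates]\label{def:surrogate}
Let $f$ be proper, lower semicontinuous, and convex, and let $\xi\in\dom f$, $L>0$, and $p\ge0$.
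\begin{itemize}
\item $\cS_L(f,\xi)$ is the set of lower semicontinuous functions $\hat f$ such that
\[
f(x)\le\hat f(x)\le f(x)+\tfrac L2\|x-\xi\|^2\quad\text{for all }x .
\]
\item $\cS_{L,p}(f,\xi)$ is the set of $p$-strongly convex functions $\hat f=f+e$, where $e:\R^n\to[0,\infty)$ has an $L$-Lipschitz gradient and $e(\xi)=0$.
\end{itemize}
\end{defn}

In the second case $\nabla e(\xi)=0$, so $\cS_{L,p}(f,\xi)\subseteq\cS_L(f,\xi)$. For surrogates in $\cS_L$, the objective in~\eqref{eq:iteration} is lower semicontinuous and coercive. It therefore has a minimizer, which lies in $\dom f_i$, and any minimizer may be used. As in~\cite{clamp}, the surrogates may be selected arbitrarily at each iteration.

We say that Majorized-MACE \emph{converges} if $\bw^{(k)}\to\bw^*$ and $\br^{(k)}\to\bF\bw^*$ for some MACE solution $\bw^*$. Theorem~\ref{thm:main} is our main result. Part~\ref{part:general} covers general surrogates, part~\ref{part:strong} covers $p\ge L$, and part~\ref{part:converse} shows that the guarantee fails in all remaining cases.

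\begin{theorem}[Convergence of Majorized-MACE]\label{thm:main}
Let $(\rho_k)$ be a schedule and let $\sigma>0$. In parts~\ref{part:general} and~\ref{part:strong}, assume that a MACE solution exists.
\begin{enumerate}[label=(\roman*)]
\item\label{part:general} Suppose that $\hat f_i^{(k)}\in\cS_{L_i}(f_i,r_i^{(k)})$ for all $i\in\cM$ and all $k$, and that $\rho_k=O(k^{-1/3})$. Then Majorized-MACE converges, and
\[
\|\bF\bw^{(k)}-\bG\bw^{(k)}\|=o\big(t_k^{-1/2}\big).
\]
\item\label{part:strong} Suppose that $\hat f_i^{(k)}\in\cS_{L_i,p_i}(f_i,r_i^{(k)})$ with $p_i\ge L_i$ for all $i\in\cM$ and all $k$. Then Majorized-MACE converges. If $\rho_k=\rho$ is constant, then $\|\bF\bw^{(k)}-\bG\bw^{(k)}\|=o(k^{-1/2})$, and for every MACE solution $\bw^*$,
\begin{equation}\label{eq:rate}
\|\bF\bw^{(k)}-\bG\bw^{(k)}\|^2\le
\frac{(1+\kappa)\big(\|\bw^{(0)}-\bw^*\|^2+\kappa\|\br^{(0)}-\bF\bw^*\|^2\big)}{4\rho\min\{\rho,1-\rho\}\,(k+1)},
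\qquad \kappa=2\rho\sigma^2\max_iL_i .
\end{equation}
\item\label{part:converse} Suppose that $0\le p<L$ and that $\rho_k$ is not $O(k^{-1/3})$. Then there are Lipschitz convex functions $f_1,f_2:\R^3\to\R$ and surrogates $\hat f_i^{(k)}\in\cS_{L,p}(f_i,r_i^{(k)})$ with quadratic errors such that, with equal weights and $\bw^{(0)}=\br^{(0)}=0$, a MACE solution exists but $\overline{\bw}^{(k)}$ is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
The three parts are proved in Appendices~\ref{ap:general}, \ref{ap:strong}, and~\ref{ap:converse}.
\end{proof}

Combining the three parts gives the characterization.

\begin{corollary}\label{cor:iff}
Fix $L>0$, $p\ge0$, $\sigma>0$, and a schedule $(\rho_k)$. Majorized-MACE converges for every problem that has a MACE solution, every initialization, and every choice of surrogates in $\cS_{L,p}$ if and only if
\[
p\ge L\qquad\text{or}\qquad\rho_k=O(k^{-1/3}).
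\]
The same guarantee holds for $\cS_L$ if and only if $\rho_k=O(k^{-1/3})$.
\end{corollary}

The constant in $O(k^{-1/3})$ is unrestricted. Hence $\rho_k=\rho_0(k+1)^{-1/3}$, with any $\rho_0\in(0,1)$, can be used without knowing $L$, and it gives a residual of $o(k^{-1/3})$.

The exponent $1/3$ has a simple interpretation. The surrogate output lags behind the exact proximal map by an amount comparable to the last step, which is a relative error of order $\rho_k$. At time $t$, the motions that MACE has not yet damped are rotations with angular speed up to about $t^{-1/2}$, and these travel a distance of order $\sqrt t$. The accumulated error is then of order $\rho_k\sqrt{t_k}$, which is bounded precisely under~\eqref{eq:equiv}. The next theorem makes the positive half of this picture rigorous.

\begin{theorem}[Mann Iteration with Relative Errors]\label{thm:mann}
Let $T$ be a nonexpansive map with a fixed point on a Euclidean space of finite dimension $d$, and let $S=I-T$. Let $\rho_k>0$ satisfy $\sup_k\rho_k<1$ and $t_k=1+\sum_{j<k}\rho_j\to\infty$. Suppose that, for some constant $A$ and all large $k$,
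\begin{equation}\label{eq:mann}
w_{k+1}=w_k-\rho_k(Sw_k-\eta_k),\qquad\|\eta_k\|\le\frac{A}{\sqrt{t_k}}\|Sw_k\| .
\end{equation}
Then $\sum_k\rho_k\|Sw_k\|/\sqrt{t_k}<\infty$, $\|Sw_k\|=o(t_k^{-1/2})$, and $w_k$ converges to a fixed point of $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:mann}.
\end{proof}

An argument based on square summable tolerances, as in~\cite{hanhe}, cannot give Theorem~\ref{thm:mann}, because $\sum_k\rho_k/t_k=\infty$. Our proof instead shows that residuals at well separated time scales are nearly orthogonal. In finite dimension, only a few scales can then carry a significant residual.

\section{Examples}\label{sec:examples}
\noindent We illustrate the surrogates that Theorem~\ref{thm:main}\ref{part:general} adds to the theory.

\subsection{Quadratic Surrogates with Varying Curvature}
Let $f=\phi+\psi$, where $\phi$ is convex and differentiable and $\psi$ is proper, lower semicontinuous, and convex. Consider
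\[
\hat f(x)=\phi(\xi)+\langle\nabla\phi(\xi),x-\xi\rangle+\tfrac12(x-\xi)^TB(x-\xi)+\psi(x),
\]
where $B\preceq LI$ is any symmetric matrix for which $\hat f\ge f$. Convexity of $\phi$ gives $\hat f\in\cS_L(f,\xi)$. The matrix $B$ may be recomputed at every iteration, with no limit on its variation.

For $f(x)=\sqrt{1+x^2}$, the half-quadratic surrogate has curvature $B=(1+\xi^2)^{-1/2}$, so it belongs to $\cS_1(f,\xi)$. Since $f''(x)\to0$ as $|x|\to\infty$, membership in $\cS_{L,p}(f,\xi)$ forces $p\le B\le L$. Thus no constants $p\ge L$ can serve two points $\xi$ of different modulus.

\subsection{Tighter Surrogates}
If $\hat f\in\cS_L(f,\xi)$, then every lower semicontinuous function between $f$ and $\hat f$ also belongs to $\cS_L(f,\xi)$. One may therefore tighten a surrogate freely, for instance by taking its minimum with surrogates from earlier iterations. The result is generally neither convex nor smooth.

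\section{Conclusion}
We showed that Majorized-MACE is guaranteed to converge exactly when $p\ge L$ or $\rho_k=O(k^{-1/3})$. In the second regime, the surrogates need only majorize with a quadratically bounded error. In both regimes, hard constraints and firmly nonexpansive denoisers are allowed.

The converse is a worst-case statement about the iterates: in our example they drift parallel to an unbounded solution set. Also, like~\cite[Theorem~1]{clamp}, our results assume convex $f_i$, so they do not cover the nonconvex speckle likelihood of coherent lidar.

\appendices

\section{Proof of Theorem~\ref{thm:mann}}\label{ap:mann}
Translate so that $T0=0$, and write $s_k=Sw_k$ and $h_k=\langle s_k,w_k\rangle$. By~\eqref{eq:coco}, $h_k\ge\frac12\|s_k\|^2$. Let $c=(1-\sup_k\rho_k)/2$. In this appendix, $C$ denotes constants that depend only on $A$ and $c$ and may change from line to line.

We begin with three one-step estimates of a standard type; compare~\cite{hanhe,davisyin}.

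\begin{lemma}\label{lem:onestep}
For all large $k$,
\begin{align}
\|w_{k+1}\|&\le\|w_k\|+\rho_k\|\eta_k\|,\label{eq:one1}\\
\|w_{k+1}\|^2+c\rho_kh_k&\le(1+C\rho_k/t_k)\|w_k\|^2,\label{eq:one2}\\
\|s_{k+1}\|^2+\frac c{\rho_k}\|s_{k+1}-s_k\|^2&\le(1+C\rho_k/t_k)\|s_k\|^2.\label{eq:one3}
\end{align}
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:one1} holds because $I-\rho_kS$ is nonexpansive and fixes $0$. Next,
\[
\|w_{k+1}\|^2=\|w_k\|^2-2\rho_kh_k+2\rho_k\langle\eta_k,w_k\rangle+\rho_k^2\|s_k-\eta_k\|^2 .
\]
For large $k$ we have $\rho_k\|s_k-\eta_k\|^2\le(1-c)\|s_k\|^2\le2(1-c)h_k$. Young's inequality gives $2\langle\eta_k,w_k\rangle\le ch_k+2A^2\|w_k\|^2/(ct_k)$. This proves~\eqref{eq:one2}.

Finally, let $\delta=s_{k+1}-s_k$. By~\eqref{eq:coco}, $\|\delta\|^2\le-2\rho_k\langle\delta,s_k-\eta_k\rangle$. Therefore
\[
\|s_{k+1}\|^2-\|s_k\|^2\le-\frac{1-\rho_k}{\rho_k}\|\delta\|^2+2\langle\delta,\eta_k\rangle
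\le-\frac c{\rho_k}\|\delta\|^2+\frac{\rho_k}c\|\eta_k\|^2,
\]
which gives~\eqref{eq:one3}.
\end{proof}

Divide the iterations into epochs
\[
I_j=\{k:4^j\le t_k<4^{j+1}\}=\{k_j,\dots,k_{j+1}-1\}.
\]
Since $4^j\le t_{k_j}<4^j+1$, we have $4^j\le\sum_{k\in I_j}\rho_k\le4^{j+1}$ and $\sum_{k\in I_j}\rho_k/t_k\le4$. Let $\E_j$ denote the average over $I_j$ with weights proportional to $\rho_k$.

Fix $j_0$ so large that~\eqref{eq:mann} and Lemma~\ref{lem:onestep} hold for $k\ge k_{j_0}$. For $j\ge j_0$, define
\[
M_j=\max\{\|w_k\|:k_{j_0}\le k\le k_j\}.
\]
If $M_{j_0}=0$, the sequence is eventually zero, so assume $M_{j_0}>0$. The product of the factors $1+C\rho_k/t_k$ over two consecutive epochs is at most a constant. Iterating and summing~\eqref{eq:one2} therefore gives, for $j\ge j_0$ and $k_j\le k\le k_{j+1}$,
\begin{equation}\label{eq:epoch1}
\|w_k\|\le CM_j,\qquad \E_j[h]\le C4^{-j}M_j^2 .
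\end{equation}
Now let $j>j_0$. By~\eqref{eq:one3}, for the same range of $k$,
\begin{equation}\label{eq:epoch2}
\|s_k\|^2\le C\,\E_{j-1}\big[\|s\|^2\big].
\end{equation}
Combining this with $\|s_l\|^2\le2h_l$, \eqref{eq:epoch1}, and~\eqref{eq:mann}, and then summing~\eqref{eq:one3}, we obtain
\begin{equation}\label{eq:epoch3}
\|s_k\|\le C2^{-j}M_j,\qquad
\|\eta_k\|\le C4^{-j}M_j,\qquad
\sum_{l\in I_j}\frac{\|s_{l+1}-s_l\|^2}{\rho_l}\le C4^{-j}M_j^2 .
\end{equation}

For $j>j_0$ and $k\in I_j$, define the normalized residual $v_k=2^js_k/M_j$, so that $\|v_k\|\le C$. In an orthonormal basis, set
\[
V_j=\E_j[v_kv_k^T],\qquad a_j=(\tr V_j)^{1/2},\qquad
\cJ=\{j>j_0:M_j\le2^{j_0}M_{j_0}\}.
\]
The following lemma is the near orthogonality mentioned in Section~\ref{sec:theory}.

\begin{lemma}\label{lem:orth}
If $j,j'\in\cJ$ and $j<j'$, then $\tr(V_jV_{j'})\le C(2^{-j}+2^{j-j'})^{1/2}$.
\end{lemma}
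\begin{proof}
Let $k$ range over $I_j$ and $l$ over $I_{j'}$. We first compare earlier residuals with later positions. Since $\langle s_k-s_l,w_k-w_l\rangle\ge0$,
\[
\langle s_k,w_l\rangle\le U_{kl}\triangleq h_k+h_l+\|s_l\|\,\|w_k\| .
\]
As $U_{kl}\ge0$, it follows that $|\langle s_k,w_l\rangle|\le2U_{kl}-\langle s_k,w_l\rangle$. Moreover,
\[
\sum_{k\in I_j}\rho_ks_k=w_{k_j}-w_{k_{j+1}}+\sum_{k\in I_j}\rho_k\eta_k ,
\]
so $\|\E_j[s_k]\|\le C4^{-j}M_j$. Averaging over $k$ and $l$ and using~\eqref{eq:epoch1} and~\eqref{eq:epoch3} gives
\[
\E_j\E_{j'}|\langle s_k,w_l\rangle|
\le C\big(4^{-j}M_j^2+4^{-j'}M_{j'}^2+(2^{-j'}+4^{-j})M_jM_{j'}\big)
\le C(4^{-j}+2^{-j'})M_jM_{j'} .
\]
The last step uses $M_j\le M_{j'}\le2^{j'}M_j$, which holds because $j'\in\cJ$. Since $|\langle v_k,w_l\rangle|/M_{j'}\le C$, we conclude that
\begin{equation}\label{eq:position}
\E_j\E_{j'}\big[\langle v_k,w_l\rangle^2\big]/M_{j'}^2\le C(2^{-j}+2^{j-j'}).
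\end{equation}

We next pass from later positions to later residuals. Fix $k$, and for $k_{j'}\le l\le k_{j'+1}$ put
\[
\alpha_l=\langle v_k,s_l\rangle/M_{j'},\qquad\beta_l=\langle v_k,w_l\rangle/M_{j'} .
\]
By~\eqref{eq:mann}, \eqref{eq:epoch1}, and~\eqref{eq:epoch3}, we have $|\alpha_l|\le C2^{-j'}$ and $|\beta_l|\le C$, and on $I_{j'}$,
\[
|\rho_l\alpha_l-(\beta_l-\beta_{l+1})|\le C4^{-j'}\rho_l,\qquad
\sum_{l\in I_{j'}}\frac{(\alpha_{l+1}-\alpha_l)^2}{\rho_l}\le C4^{-j'} .
\]
In particular, $|\beta_{l+1}-\beta_l|\le C2^{-j'}$. Summation by parts and the Cauchy--Schwarz inequality yield
\begin{align*}
\sum_{l\in I_{j'}}\rho_l\alpha_l^2
&\le C2^{-j'}+\sum_{l\in I_{j'}}(\alpha_{l+1}-\alpha_l)\beta_{l+1}\\
&\le C2^{-j'}+C2^{-j'}\Big(\sum_{l\in I_{j'}}\rho_l\beta_{l+1}^2\Big)^{1/2}
\le C2^{-j'}+C\big(\E_{j'}[\beta_l^2]\big)^{1/2}.
\end{align*}
The left side is at least $\E_{j'}[\langle v_k,v_l\rangle^2]$. Average over $k$, and apply Jensen's inequality and~\eqref{eq:position}. Since $\tr(V_jV_{j'})=\E_j\E_{j'}[\langle v_k,v_l\rangle^2]$, the lemma follows.
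\end{proof}

Finite dimension now limits the number of epochs in which $a_j$ is large.

\begin{lemma}\label{lem:count}
We have $\sum_{j\in\cJ}a_j\le Cd^{5/4}$.
\end{lemma}
\begin{proof}
Let $b\ge1$ be an integer, and suppose that $a_j\ge\epsilon>0$ for at least $2db$ indices $j\in\cJ$. List them in increasing order and keep those in positions $b,2b,\dots,2db$. These $2d$ indices are at least $b$ and differ pairwise by at least $b$. Let $W$ be the sum of the corresponding matrices $V_j/a_j^2$, each of which is positive semidefinite with trace one. By Lemma~\ref{lem:orth},
\[
4d=\frac{(\tr W)^2}d\le\tr(W^2)\le2d+Cd^2\,2^{-b/2}\epsilon^{-4}.
\]
Hence $\epsilon\le Cd^{1/4}2^{-b/8}$. In any finite subfamily of $(a_j)_{j\in\cJ}$, the $2db$-th largest term therefore obeys this bound. Since every $a_j$ is at most $C$, summing in blocks of $2d$ terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mann}]
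For $j>j_0$, the definition of $a_j$ gives
\begin{equation}\label{eq:epochsum}
\sum_{k\in I_j}\frac{\rho_k\|s_k\|}{\sqrt{t_k}}\le4a_jM_j .
\end{equation}
With~\eqref{eq:one1}, this implies $M_{j+1}\le(1+4Aa_j)M_j$. Also, $M_{j_0+1}\le CM_{j_0}$ by~\eqref{eq:epoch1}. Since $M_j$ is nondecreasing, $\cJ$ is an initial segment of the integers above $j_0$. Lemma~\ref{lem:count} thus gives
\[
M_{j+1}\le C\exp(Cd^{5/4})\,M_{j_0}\qquad\text{for all }j\in\cJ\cup\{j_0\}.
\]
The factor $C\exp(Cd^{5/4})$ does not depend on $j_0$, so we may take $j_0$ large enough that $2^{j_0}$ exceeds it. By induction, every $j>j_0$ then lies in $\cJ$.

Consequently, $w_k$ is bounded and $\sum_ja_j<\infty$. The series in the theorem converges by~\eqref{eq:epochsum}. For $k\in I_{j+1}$, \eqref{eq:epoch2} gives $\sqrt{t_k}\|s_k\|\le Ca_jM_j\to0$. Any cluster point $w^*$ of $w_k$ is therefore a fixed point. Applying~\eqref{eq:one1} with $w^*$ as the origin and using $\sum_k\rho_k\|\eta_k\|<\infty$, we obtain $w_k\to w^*$.
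\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{part:general}}\label{ap:general}
Multiplying $f_i$, $\hat f_i^{(k)}$, $L_i$, and $p_i$ by $\sigma^2$, we assume from now on that $\sigma=1$.

For a proper, lower semicontinuous, convex $f$ with proximal map $F$, and for $x\in\dom f$, define
\[
\Phi_w(x)=f(x)+\tfrac12\|x-w\|^2,\qquad
\varepsilon(x,w)=\big(2\Phi_w(x)-2\min\Phi_w\big)^{1/2}.
\]
Strong convexity gives $\|x-F(w)\|\le\varepsilon(x,w)$. The first inequality below is a form of the linear rate of majorization-minimization on strongly convex objectives~\cite{mairal}.

\begin{lemma}\label{lem:track}
Let $\hat f\in\cS_L(f,\xi)$, and let $r$ minimize $\hat f+\frac12\|\cdot-w\|^2$. Then, for all $x\in\dom f$ and all $w'$,
\[
\varepsilon(r,w)\le\sqrt{\tfrac L{1+L}}\;\varepsilon(\xi,w),\qquad
\varepsilon(x,w')\le\varepsilon(x,w)+\|w'-w\| .
\]
\end{lemma}
\begin{proof}
Let $\tau=1/(1+L)$ and $z=(1-\tau)\xi+\tau F(w)$. Definition~\ref{def:surrogate} and the minimality of $r$ give $\Phi_w(r)\le\Phi_w(z)+\frac L2\|z-\xi\|^2$. Since $\Phi_w$ is $1$-strongly convex,
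\[
\varepsilon(r,w)^2\le(1-\tau)\varepsilon(\xi,w)^2+\big(L\tau^2-\tau(1-\tau)\big)\|\xi-F(w)\|^2,
\]
and the last coefficient is zero.

For the second inequality, let $y=F(w')$ and $\delta=\|w'-w\|$. Using $\|x-y\|\le\varepsilon(x,w)+\varepsilon(y,w)$, we have
\begin{align*}
\varepsilon(x,w')^2&=\varepsilon(x,w)^2-\varepsilon(y,w)^2-2\langle x-y,w'-w\rangle\\
&\le\big(\varepsilon(x,w)+\delta\big)^2-\big(\varepsilon(y,w)-\delta\big)^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{part:general}]
Choose $q\in(0,1)$ with $q^2\ge L_i/(1+L_i)$ for all $i\in\cM$. Let $\varepsilon^i$ be the function $\varepsilon$ associated with $f_i$, and set
\[
\varepsilon_k^2=\sum_{i\in\cM}\upsilon_i\,\varepsilon^i\big(r_i^{(k+1)},w_i^{(k)}\big)^2,\qquad
s_k=\bS\bw^{(k)},\qquad
\eta_k=2\bR\big(\br^{(k+1)}-\bF\bw^{(k)}\big).
\]
Then $\bw^{(k+1)}=\bw^{(k)}-\rho_k(s_k-\eta_k)$ and $\|\eta_k\|\le2\varepsilon_k$. Lemma~\ref{lem:track} and Minkowski's inequality give
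\begin{equation}\label{eq:track}
\varepsilon_{k+1}\le q\big(\varepsilon_k+\|\bw^{(k+1)}-\bw^{(k)}\|\big)\le q(1+2\rho_k)\varepsilon_k+\rho_k\|s_k\| .
\end{equation}

Let $\beta=(1-q)/4$. By~\eqref{eq:equiv}, there is an $A>0$ with $\rho_k\le\beta A/\sqrt{t_k}$ for all $k$. Put $\tau_k=A\|s_k\|/\sqrt{t_k}$. Since $\rho_k\to0$ and $t_k\to\infty$, there is a $k_0$ such that, for $k\ge k_0$,
\[
q(1+2\rho_k)\le1-2\beta,\qquad A\le\sqrt{t_k},\qquad(1-6\rho_k)\sqrt{t_k/t_{k+1}}\ge1-\beta .
\]
For these $k$, \eqref{eq:track} implies
\begin{equation}\label{eq:max}
\varepsilon_{k+1}\le(1-\beta)\max\{\varepsilon_k,\tau_k\}.
\end{equation}

Suppose first that $\varepsilon_k\le\tau_k$ for some $k\ge k_0$. Then $\|\bw^{(k+1)}-\bw^{(k)}\|\le3\rho_k\|s_k\|$. Since $\bS$ is $2$-Lipschitz, $\|s_{k+1}\|\ge(1-6\rho_k)\|s_k\|$, and so
\[
\tau_{k+1}\ge(1-\beta)\tau_k\ge\varepsilon_{k+1}.
\]
By induction, $\varepsilon_k\le\tau_k$ for all later $k$. Theorem~\ref{thm:mann}, with $2A$ in place of $A$, shows that $\bw^{(k)}$ converges to a MACE solution and that $\|s_k\|=o(t_k^{-1/2})$.

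Otherwise, $\tau_k<\varepsilon_k$ for all $k\ge k_0$. Then $\varepsilon_k$ decays geometrically by~\eqref{eq:max}, and so does $\|s_k\|\le\sqrt{k+1}\,\varepsilon_k/A$. The steps are summable, and the same two conclusions follow.

In both cases $\varepsilon_k\to0$, so $\br^{(k+1)}-\bF\bw^{(k)}\to0$. Together with~\eqref{eq:residual}, this completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{part:strong}}\label{ap:strong}
Write $\hat f_i^{(k)}=f_i+e_i^{(k)}$. Let $u_i^{(k)}=\nabla e_i^{(k)}(r_i^{(k+1)})$ for $i\in\cM$, and let $u_i^{(k)}=0$ otherwise. Define
\[
\bg^{(k)}=\bw^{(k)}-\br^{(k+1)},\qquad
\by^{(k)}=\br^{(k+1)}-\bg^{(k)},\qquad
\hs^{(k)}=\bw^{(k)}-\bR\by^{(k)},
\]
so that $\bw^{(k+1)}=\bw^{(k)}-\rho_k\hs^{(k)}$. For $i\in\cM$, optimality in~\eqref{eq:iteration} says that
\[
g_i^{(k)}\in\partial\hat f_i^{(k)}(r_i^{(k+1)})=\partial f_i(r_i^{(k+1)})+u_i^{(k)} .
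\]
Consequently,
\begin{equation}\label{eq:shift}
\br^{(k+1)}=\bF(\bw^{(k)}-\bu^{(k)}),\qquad\|\bS\bw^{(k)}-\hs^{(k)}\|\le2\|\bu^{(k)}\| .
\end{equation}
We also have
\begin{equation}\label{eq:ubounds}
\|u_i^{(k)}\|\le L_i\|r_i^{(k+1)}-r_i^{(k)}\|,\qquad\|u_i^{(k)}\|^2\le2L_i\,e_i^{(k)}(r_i^{(k+1)}).
\end{equation}
The second bound holds because a gradient step of length $1/L_i$ from $r_i^{(k+1)}$ lowers the nonnegative function $e_i^{(k)}$ by at least $\|u_i^{(k)}\|^2/(2L_i)$.

Let $\bw^*$ be a MACE solution, $\br^*=\bF\bw^*$, and $\bg^*=\bw^*-\br^*$. Write $\|\bx\|_L^2=\sum_{i\in\cM}\upsilon_iL_i\|x_i\|^2$, and set
\[
P_k=\sum_{i\in\cM}\frac{\upsilon_i}{L_i}\|u_i^{(k)}\|^2,\qquad
E_k=\|\bw^{(k)}-\bw^*\|^2+2\rho_k\|\br^{(k)}-\br^*\|_L^2,\qquad
D_k=\rho_k\|\hs^{(k)}\|^2+2P_k .
\]
The energy $E_k$ adapts the one in~\cite{lu,clamp}. We obtain a rate from a monotone residual, as in~\cite{heyuan,davisyin}; the point is that $D_k$ is monotone even though the surrogates change arbitrarily.

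\begin{lemma}\label{lem:energy}
Under the hypotheses of Theorem~\ref{thm:main}\ref{part:strong}, $D_k$ is nonincreasing, and
\begin{gather}
E_k-E_{k+1}\ge\rho_k(1-\rho_k)\|\hs^{(k)}\|^2+2\rho_kP_k\ge\min\{\rho_k,1-\rho_k\}D_k,\label{eq:fejer}\\
D_k\le E_0\Big/\sum_{j\le k}\min\{\rho_j,1-\rho_j\}\longrightarrow0 .\label{eq:Dbound}
\end{gather}
\end{lemma}
\begin{proof}
Since $\bR$ is an isometry and $\bw^*=\bR(\br^*-\bg^*)$, expanding the update gives
\begin{equation}\label{eq:identity}
\|\bw^{(k+1)}-\bw^*\|^2=\|\bw^{(k)}-\bw^*\|^2-\rho_k(1-\rho_k)\|\hs^{(k)}\|^2-4\rho_k\langle\bg^{(k)}-\bg^*,\br^{(k+1)}-\br^*\rangle .
\end{equation}
Fix $i\in\cM$ and drop the subscript. From $p\ge L$, $g^*\in\partial f(r^*)$, and~\eqref{eq:ubounds},
\begin{align*}
f(r^*)+\tfrac L2\|r^{(k)}-r^*\|^2\ge\hat f^{(k)}(r^*)&\ge\hat f^{(k)}(r^{(k+1)})+\langle g^{(k)},r^*-r^{(k+1)}\rangle+\tfrac L2\|r^{(k+1)}-r^*\|^2,\\
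\hat f^{(k)}(r^{(k+1)})&\ge f(r^*)+\langle g^*,r^{(k+1)}-r^*\rangle+\tfrac1{2L}\|u^{(k)}\|^2 .
\end{align*}
Combine these and sum over the agents. Those outside $\cM$ contribute nonnegative inner products by firm nonexpansiveness. Thus
\begin{equation}\label{eq:inner}
2\langle\bg^{(k)}-\bg^*,\br^{(k+1)}-\br^*\rangle\ge\|\br^{(k+1)}-\br^*\|_L^2-\|\br^{(k)}-\br^*\|_L^2+P_k .
\end{equation}
Substituting in~\eqref{eq:identity} and using $\rho_{k+1}\le\rho_k$ proves~\eqref{eq:fejer}.

Now let $k\ge1$, again fix $i\in\cM$, and write $\Delta=r^{(k+1)}-r^{(k)}$. We have $g^{(k-1)}-u^{(k-1)}\in\partial f(r^{(k)})=\partial\hat f^{(k)}(r^{(k)})$. Strong convexity of $\hat f^{(k)}$ and~\eqref{eq:ubounds} give
\[
2\langle g^{(k)}-g^{(k-1)},\Delta\rangle\ge2L\|\Delta\|^2-2\|u^{(k-1)}\|\,\|\Delta\|
\ge L\|\Delta\|^2-\frac{\|u^{(k-1)}\|^2}L\ge\frac{\|u^{(k)}\|^2-\|u^{(k-1)}\|^2}L .
\]
The corresponding inner products for $i\notin\cM$ are nonnegative, so
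\begin{align*}
\|\by^{(k)}-\by^{(k-1)}\|^2&=\|\bw^{(k)}-\bw^{(k-1)}\|^2-4\langle\bg^{(k)}-\bg^{(k-1)},\br^{(k+1)}-\br^{(k)}\rangle\\
&\le\rho_{k-1}^2\|\hs^{(k-1)}\|^2-2(P_k-P_{k-1}).
\end{align*}
Also, $\hs^{(k)}=(1-\rho_{k-1})\hs^{(k-1)}-\bR(\by^{(k)}-\by^{(k-1)})$. By convexity of the squared norm,
\[
\|\hs^{(k)}\|^2\le(1-\rho_{k-1})\|\hs^{(k-1)}\|^2+\frac{\|\by^{(k)}-\by^{(k-1)}\|^2}{\rho_{k-1}}
\le\|\hs^{(k-1)}\|^2-\frac{2(P_k-P_{k-1})}{\rho_{k-1}} .
\]
Multiplying by $\rho_{k-1}\ge\rho_k$ gives $D_k\le D_{k-1}$. Summing~\eqref{eq:fejer} now proves~\eqref{eq:Dbound}, where the denominator diverges because $\min\{\rho_j,1-\rho_j\}\ge(1-\rho_0)\rho_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{part:strong}]
By~\eqref{eq:Dbound}, $\bu^{(k)}\to0$ and $\bw^{(k+1)}-\bw^{(k)}\to0$. By~\eqref{eq:fejer}, $\bw^{(k)}$ is bounded and $\liminf_k\|\hs^{(k)}\|=0$. In view of~\eqref{eq:shift}, a subsequence of $\bw^{(k)}$ converges to a MACE solution. Take this solution as $\bw^*$. Along the subsequence, $\br^{(k+1)}\to\br^*$ and hence $E_{k+1}\to0$. Since $E_k$ is nonincreasing, $\bw^{(k)}\to\bw^*$, and then $\br^{(k)}\to\br^*$ by~\eqref{eq:shift}.

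For constant $\rho$, let $L=\max_iL_i$. By~\eqref{eq:residual}, \eqref{eq:shift}, and the Cauchy--Schwarz inequality,
\[
\|\bF\bw^{(k)}-\bG\bw^{(k)}\|^2\le\Big(\tfrac12\|\hs^{(k)}\|+\sqrt{LP_k}\Big)^2\le\frac{1+2\rho L}{4\rho}D_k .
\]
Together with~\eqref{eq:Dbound}, this gives~\eqref{eq:rate}. Finally, $D_k$ is nonincreasing and summable, so $D_k=o(1/k)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}\ref{part:converse}}\label{ap:converse}
Let $m=(L+p)/2$ and $\gamma=(L-p)/2$, both of which are positive. We first find a planar problem on which the surrogates $f_i+\frac m2\|\cdot-\xi\|^2$ produce a path of infinite $\rho$-weighted length. We then perturb their curvature by at most $\gamma$ to turn this length into drift in a third coordinate. The planar problem is built from the classical slow rotation of Douglas--Rachford splitting on two nearly parallel lines; see~\cite{davisyin}.

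\subsection{A Planar Problem}
Let $J=[-1,1]\times\{0\}$. Let $\cK$ be the set of convex, $1$-Lipschitz functions $f:\R^2\to[0,\infty)$ that vanish at some point of $J$. By the Arzel\`a--Ascoli theorem, $\cK$ is a compact metrizable space under locally uniform convergence.

Let $Q=\operatorname{diag}(1,-1)$. For $f\in\cK$ with proximal map $F$, consider two equally weighted agents with objectives $f$ and $f\circ Q$. If $z\in J$ and $f(z)=0$, then $[z,z]$ is a MACE solution. Run~\eqref{eq:iteration} from zero with the surrogates above, which lie in $\cS_{m,m}$. Since $\bR$ swaps the two components, induction gives $\bw^{(k)}=[w_k,Qw_k]$ and $\br^{(k)}=[r_k,Qr_k]$. With $\Delta_k=r_{k+1}-r_k$, these satisfy
\begin{equation}\label{eq:planar}
r_{k+1}=F(w_k-m\Delta_k),\qquad
w_{k+1}=w_k-\rho_k\hat s_k,\qquad
\hat s_k=w_k-Q(2r_{k+1}-w_k).
\end{equation}
Appendix~\ref{ap:strong} applies to this run with $P_k=m\|\Delta_k\|^2$, and the norm of $[x,Qx]$ equals $\|x\|$. Writing $S=I-Q(2F-I)$, we have from~\eqref{eq:shift} that
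\begin{equation}\label{eq:planarshift}
\|Sw_k-\hat s_k\|\le2m\|\Delta_k\| .
\end{equation}

For each fixed $k$, the pair $(w_k,r_k)$ depends continuously on $f\in\cK$. Indeed, $r_{k+1}$ is the unique minimizer of $f+\frac{1+m}2\|\cdot-x\|^2$ with $x=(w_k+mr_k)/(1+m)$. This minimizer lies within distance one of $x$, and so it is continuous in $(f,x)$.

\begin{lemma}\label{lem:length}
If $\rho_k$ is not $O(k^{-1/3})$, then $\sum_k\rho_k\|\Delta_k\|=\infty$ for some $f\in\cK$.
\end{lemma}
\begin{proof}
The sets $\cK_B=\{f\in\cK:\sum_k\rho_k\|\Delta_k\|\le B\}$ are closed. If the lemma fails, then by Baire's theorem some $\cK_B$ has an interior point $f$. We derive a contradiction.

\emph{Step 1: Inserting a slow rotation.}
Let $\ell_\theta$ be the line spanned by $(\cos\theta,\sin\theta)$, and let $\Pi_\theta$ be the orthogonal projection onto it. For $\lambda\in(0,1)$ and $z\in J$ with $f(z)<\lambda$, define
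\[
f_\theta(x)=\max\{f(x)-\lambda,\ \lambda\dist(x,z+\ell_\theta)\}.
\]
Then $f_\theta\in\cK$, $f_\theta(z)=0$, and $|f_\theta(x)-f(x)|\le\lambda(1+\|x\|)$. Fix $\lambda$ so small that all these functions lie in $\cK_B$.

For $\theta=0$, the function does not depend on $z$, and by part~\ref{part:strong} its run converges to a point $w_\infty$. Infinitely many $z\in J$ satisfy $f(z)<\lambda$, so we can fix one with $z\ne w_\infty$. Choose $\delta>0$ with
\[
2\delta<\min\{\lambda-f(z),\ \|w_\infty-z\|\}.
\]
Move the origin to $z$, which preserves~\eqref{eq:planar} because $Qz=z$. The energy relative to the solution $0$ is $E_k=\|w_k\|^2+2m\rho_k\|r_k\|^2$, and $E_0$ does not depend on $\theta$.

On a neighborhood of the closed ball of radius $2\delta<\lambda$, we have $f_\theta=\lambda\dist(\cdot,\ell_\theta)$. On that ball, the proximal map of $f_\theta$ is therefore $\Pi_\theta$, and $Q(2F-I)$ is a rotation through the angle $-2\theta$. Thus, for $0<\theta<\pi/2$, $S$ agrees on the ball with an invertible linear map, and
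\begin{equation}\label{eq:rotation}
\|Sw\|=2\sin\theta\,\|w\| .
\end{equation}
Equation~\eqref{eq:rotation} also holds for every $w\in\R^2$ with $\|Sw\|\le2\delta\sin\theta$. To see this, choose $w'$ with $\|w'\|\le\delta$ and $Sw'=Sw$. The set $\{x:Sx=Sw\}$ is convex, since it consists of the fixed points of the nonexpansive map $x\mapsto x-Sx+Sw$. As $S$ is injective near $w'$, we must have $w=w'$.

By~\eqref{eq:equiv}, there is a sequence of integers $K\to\infty$ along which $\rho_K^2t_K\to\infty$. Set $\theta=\rho_K^{1/2}t_K^{-1/4}$, and consider the run for $f_\theta$. All asymptotic notation below refers to this sequence. Since $f_\theta\in\cK_B$, the length $V=\sum_{k\le K}\|\Delta_k\|$ is at most $B/\rho_K$. Hence
\begin{equation}\label{eq:scales}
t_K^{-1/2}=o(\theta),\qquad\theta(1+V)=o(1).
\end{equation}
By Lemma~\ref{lem:energy} and $\|r_{k+1}\|\le\|w_k\|+m\|\Delta_k\|$, the iterates $w_k$ and $r_k$ are bounded uniformly in $k$ and $\theta$.

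\emph{Step 2: The energy is spent before time $K$.}
Summing~\eqref{eq:fejer} shows that some $k<K$ satisfies
\[
\|\hat s_k\|+\|\Delta_k\|=O(t_K^{-1/2})=o(\theta).
\]
For this $k$, \eqref{eq:planarshift} gives $\|Sw_k\|=o(\theta)$, and so $w_k=o(1)$ by~\eqref{eq:rotation}. Then $r_{k+1}=o(1)$ and $r_k=o(1)$, so that $E_K\le E_k=o(1)$.

Let $k_1<K$ be the first index with $E_{k_1}\le\delta^2$. For $\theta=0$, monotonicity of the energy gives $E_k\ge\|w_\infty\|^2>\delta^2$ for all $k$. Since $f_\theta\to f_0$ as $\theta\to0$, continuity implies $k_1\to\infty$. By~\eqref{eq:Dbound}, and because $\rho_k$ converges,
\begin{equation}\label{eq:smallsteps}
\sup_{k\ge k_1-1}\big(\|\Delta_k\|+\|w_{k+1}-w_k\|\big)=o(1),\qquad\rho_{k_1-1}-\lim_k\rho_k=o(1).
\end{equation}
Therefore $E_{k_1-1}-E_{k_1}=o(1)$, and
\begin{equation}\label{eq:drop}
E_{k_1}-E_K=\delta^2-o(1).
\end{equation}

\emph{Step 3: The path is too short to spend this energy.}
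For $k\ge k_1$ and large $K$, we have $\|w_k\|\le\delta$ and $\|w_k-m\Delta_k\|\le2\delta$. Hence $r_{k+1}=\Pi_\theta(w_k-m\Delta_k)$, and so $\langle w_k-r_{k+1},r_{k+1}\rangle=m\langle\Delta_k,r_{k+1}\rangle$. This says that~\eqref{eq:inner} is an equality. With all sums taken over $k_1\le k<K$, \eqref{eq:identity} gives
\[
E_{k_1}-E_K=\sum\rho_k(1-\rho_k)\|\hat s_k\|^2+2m\sum\rho_k\|\Delta_k\|^2+2m\sum(\rho_k-\rho_{k+1})\|r_{k+1}\|^2 .
\]
The last two sums are $o(1)$, by~\eqref{eq:smallsteps} and $\sum\rho_k\|\Delta_k\|\le B$.

To bound the first sum, write $w_k=(a_k,b_k)$, $r_k=(x_k,y_k)$, and $c_k=x_{k+1}-a_k$. Then $\hat s_k=(-2c_k,2y_{k+1})$, and
\[
a_{k+1}=a_k+2\rho_kc_k,\qquad b_{k+1}=b_k-2\rho_ky_{k+1},\qquad y_{k+1}=x_{k+1}\tan\theta .
\]
For the second coordinate, summation by parts and~\eqref{eq:scales} give
\[
2\sum\rho_ky_{k+1}^2=\tan\theta\sum x_{k+1}(b_k-b_{k+1})=O\big(\theta(1+V)\big)=o(1).
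\]
For the first coordinate, we have $c_{k+1}=(1-2\rho_k)c_k+x_{k+2}-x_{k+1}$ and $|1-2\rho_k|\le1-2\rho_k(1-\rho_k)$. Telescoping gives
\[
2\sum\rho_k(1-\rho_k)|c_k|\le|c_{k_1}|+V .
\]
Moreover, \eqref{eq:planarshift} and~\eqref{eq:rotation} give $|c_k|\le\frac12\|\hat s_k\|\le\theta\delta+m\|\Delta_k\|$. Hence
\[
\sum\rho_k(1-\rho_k)c_k^2\le\theta\delta\,(|c_{k_1}|+V)+mB\sup_{k\ge k_1}|c_k|=o(1).
\]
We conclude that $E_{k_1}-E_K=o(1)$, which contradicts~\eqref{eq:drop}.
\end{proof}

\subsection{From Length to Drift}
\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{part:converse}]
Take $f$ from Lemma~\ref{lem:length}, with its planar run $(w_k,r_k)$ in the original coordinates. For $(x,\zeta)\in\R^2\times\R$, define
\[
f_1(x,\zeta)=f(x),\qquad f_2(x,\zeta)=f(Qx).
\]
These functions are convex and Lipschitz and have a common minimizer, so a MACE solution exists. Define real sequences by $\zeta_0=\omega_0=0$ and
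\begin{equation}\label{eq:third}
\zeta_{k+1}-\omega_k+m(\zeta_{k+1}-\zeta_k)=\gamma\|\Delta_k\|,\qquad
\omega_{k+1}=\omega_k+2\rho_k(\zeta_{k+1}-\omega_k).
\end{equation}
We claim that
\[
\bw^{(k)}=\big[(w_k,\omega_k),\,(Qw_k,\omega_k)\big],\qquad
\br^{(k)}=\big[(r_k,\zeta_k),\,(Qr_k,\zeta_k)\big]
\]
is a run of Majorized-MACE with surrogates in $\cS_{L,p}$. The update of $\bw^{(k)}$ in~\eqref{eq:iteration} holds by~\eqref{eq:planar} and~\eqref{eq:third}, so it remains to construct the surrogates.

Fix $i$ and $k$, and let $v=r_i^{(k+1)}-r_i^{(k)}$, so that $\|v\|\ge\|\Delta_k\|$. There is a symmetric matrix $H$ with
\[
\|H\|\le\gamma,\qquad Hv=(0,0,\gamma\|\Delta_k\|).
\]
If $v=0$, take $H=0$. Otherwise, take $\gamma\|\Delta_k\|/\|v\|$ times a symmetric orthogonal matrix that sends $v$ to $(0,0,\|v\|)$. The eigenvalues of $mI-H$ lie in $[p,L]$, so
\[
\hat f_i^{(k)}(x)=f_i(x)+\tfrac12\big(x-r_i^{(k)}\big)^T(mI-H)\big(x-r_i^{(k)}\big)
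\]
belongs to $\cS_{L,p}(f_i,r_i^{(k)})$. The optimality condition in~\eqref{eq:iteration} is
\[
w_i^{(k)}-r_i^{(k+1)}-mv+Hv\in\partial f_i(r_i^{(k+1)}).
\]
Its first two coordinates hold by~\eqref{eq:planar}, and its third is the first equation of~\eqref{eq:third}. This proves the claim.

Finally, multiplying the first equation of~\eqref{eq:third} by $\rho_k$ and summing gives
\begin{equation}\label{eq:drift}
\gamma\sum_{k<K}\rho_k\|\Delta_k\|=\frac{\omega_K}2+m\sum_{k<K}\rho_k(\zeta_{k+1}-\zeta_k).
\end{equation}
Suppose that $\omega_k$ is bounded. Since $\Delta_k\to0$ and $\zeta_{k+1}=(m\zeta_k+\omega_k+\gamma\|\Delta_k\|)/(1+m)$, the sequence $\zeta_k$ is bounded as well. As $\rho_k$ is monotone, summation by parts shows that the right side of~\eqref{eq:drift} is bounded in $K$. This contradicts Lemma~\ref{lem:length}. Hence $\omega_k$, the third coordinate of $\overline{\bw}^{(k)}$, is unbounded.
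\end{proof}

\end{document}
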